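# Truncated-LQR: Provably Safe and Constant-Factor Optimal Linear Policies under Active Hard Constraints in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian policy can be made safe for the linear quadratic regulator (LQR) by truncating it to the admissible inputs. Existing guarantees compare such a policy with other linear policies, and assume that its linear mean is already admissible. They leave open what truncation costs relative to the true, nonlinear constrained optimum. We prove that, for a large class of plants, it costs a universal constant factor. For every stabilizable Lyapunov-stable plant and every symmetric convex actuator set, one explicit static gain, after truncation, incurs at most 7 times the optimal cost plus a lower-order term. For networks of integrators we remove the lower-order term and allow convex state constraints. One gain schedule is then within a factor 28 of optimal, up to the cost of exploration, from every initial state and for every horizon and discount factor. Neither factor depends on the dimension, and neither gain depends on the constraint sets. Both policies are exact natural gradient iterates for a one-step objective, and can be learned with zero violations. Examples show that policies with linear conditional mean, and the projected LQR controller, admit no such guarantee.

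## 1 Introduction

Hard constraints change the solution of the LQR problem. The optimal feedback becomes nonlinear, and evaluating it requires a convex program whose horizon grows with the initial state [1, 2]. A common substitute keeps a linear gain and passes its output through a safety mechanism, such as clipping, projection, or truncation of a Gaussian. Sharma, Suttle and Sivaranjani [3] recently analyzed policy gradient for truncated Gaussians. They shift the center of the Gaussian so that the mean after truncation is $Kx$, and prove convergence to a neighborhood of the best policy of that form. Their construction needs $Kx$ itself to be admissible at every visited state. It therefore does not say what happens when the constraints are active, or how far the learned policy is from the solution of the constrained problem.

One might expect this gap to be large. Truncation is myopic, and one quadratic form is a poor description of a convex body in high dimension. We show that, for Lyapunov-stable plants, neither fact costs more than a constant factor to leading order.

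**Main Contributions.** Throughout, the benchmark is the optimum over all admissible controllers.

- **A universal factor for static gains.** For every stabilizable Lyapunov-stable plant, a truncated static gain satisfies $V^\pi(x_0)\le 7V^*(x_0)+O(1+\|x_0\|^2)$, while $V^*$ grows at least cubically in the undamped modes (Theorem 3.2).
- **A uniform bound with state constraints.** For $A=I$, a truncated gain schedule is within a factor 28 of optimal, plus an explicit exploration term. The bound holds for all input matrices, costs, initial states, horizons and discount factors, and extends to control barrier function (CBF) constraints (Theorem 4.2).
- **Model-free construction.** For a one-step quadratic objective, the natural gradient in the truncated Gaussian family does not depend on the constraints. Both policies are obtained from finitely many safe rollouts (Proposition 2.3).
- **Limits.** Matching the mean, or projecting the LQR gain, can lose an unbounded factor. Neither Lyapunov stability nor the additive term can be dropped from Theorem 3.2 (Proposition 5.1).

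**Related Work. (i) Safe policy optimization.** Policy gradient converges globally for unconstrained LQR [4]. Truncated policies were used for safety in [5] and specialized to LQR in [3]. Global convergence is known for scalar plants with homogeneous constraints [6]. Regret bounds are known under chance constraints [7], and against nonlinear baselines in one dimension [8]. On the negative side, projection can create spurious equilibria [9] and obstruct policy improvement [10]. **(ii) Saturated control.** Saturated damping feedback stabilizes Lyapunov-stable plants [11, 12], and our static gain has this classical form. Performance results include numerical bounds for individual instances [13], an approximation ratio for a robust stabilization game with integrator dynamics [14], and bounds for model predictive control whose required horizon grows with the ratio of value to stage cost [15]. For non-resonant oscillators with one input, [16] gives a nonlinear feedback that is asymptotically time-optimal. We use the same averaged support function. To our knowledge, no earlier result bounds the quadratic cost of a clipped or truncated linear policy by a multiple of the constrained optimum that is independent of the dimension and of the constraint set. **(iii) Greedy approximation.** Our proofs view a saturated loop as matching pursuit, with the actuator set as dictionary. Testing an iterate against the sum of all earlier steps is due to DeVore and Temlyakov [17], and testing it against later iterates follows [18, 19]. Those works bound rates of convergence. We combine their tests across dilated times to compare total costs. The averaged inputs in Section 7.4 are a time-varying relative of Zames–Falb multipliers [20].

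## 2 Problem Formulation

We first define the benchmark and the policy class, and then show that the class can be searched without a model. We write $\|x\|_P^2=x^\top Px$.

### 2.1 LQR under Hard Constraints

Let $Q\succ0$, $R\succ0$, $\gamma\in(0,1]$ and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$. For $x_0\in\mathcal X\subseteq\mathbb R^n$, define

$$V^*(x_0)=\inf\Big\{\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\ :\ x_{t+1}=Ax_t+Bu_t,\ u_t\in\mathcal U,\ x_t\in\mathcal X\Big\}.\tag{1}$$

A trajectory satisfying these constraints is *admissible*. No safe controller, whether nonlinear, randomized or history-dependent, has cost below $V^*$. We write $V^\pi(x_0)$ for the expected cost of a policy $\pi$. Our bounds hold for each $x_0$, so they can be averaged over any initial distribution.

**Assumption 2.1.** The set $\mathcal U\subset\mathbb R^m$ is nonempty, compact and convex, and $\mathcal U=-\mathcal U$.

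This covers boxes, shared power or fuel budgets, and two-sided limits on network flows. The policy sees the constraints only through a compact convex *safe control set* $H(x)\subseteq\mathcal U$, specified in Sections 3 and 4.

### 2.2 Truncated Policies without Moment Matching

For $P\succeq0$, let

$$q_P(x,u)=\|u\|_R^2+\|Ax+Bu\|_P^2,\qquad S_P=R+B^\top PB,\qquad K_P=-S_P^{-1}B^\top PA.$$

For $\sigma>0$, define

$$\pi^H_{P,\sigma}(u\mid x)\ \propto\ \exp\big(-q_P(x,u)/2\sigma^2\big)\,\mathbf 1\{u\in H(x)\}.\tag{2}$$

This is $\mathcal N(K_Px,\sigma^2S_P^{-1})$ truncated to $H(x)$. The density is taken on the affine hull of $H(x)$. For $\sigma=0$ we use the minimizer of $q_P(x,\cdot)$ on $H(x)$, which is the projection of $K_Px$ in the norm $\|\cdot\|_{S_P}$.

In contrast with [3], it is the center of the Gaussian that is linear, and it may lie far outside $H(x)$. The next result controls the effect of sampling wherever the center lies. Estimates of this type are standard in log-concave sampling [21].

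**Proposition 2.2.** *Let $H\subset\mathbb R^m$ be compact and convex, let $q$ be a convex quadratic, and let $u$ have density proportional to $e^{-q/2\sigma^2}$ on $H$. Then, for every $v\in H$,*

$$\mathbb E\exp\Big(\frac{q(u)-\min_Hq}{4\sigma^2}\Big)\le2^m,\qquad \mathbb E\,\nabla q(u)^\top(u-v)\le2m\sigma^2.\tag{3}$$

*The second inequality also holds for $\sigma=0$.*

*The proof is in Section 7.2.*

### 2.3 Natural Policy Gradients for Truncated Policies

For $\theta=(S,L)$ with $S$ symmetric, let $\pi_\theta(u\mid x)\propto\exp(-(u^\top Su+2u^\top Lx)/2\sigma^2)$ on $H(x)$. Given a state distribution $\nu$, consider the one-step objective

$$\mathcal L_P(\theta)=\mathbb E_{x\sim\nu,\,u\sim\pi_\theta}\|Ax+Bu\|_P^2.$$

Let $\mathcal I(\theta)$ be the Fisher information, and put $\theta_P=(B^\top PB,\,B^\top PA)$.

**Proposition 2.3** (Exact Natural Gradient)**.** *Let $\sigma>0$. Suppose that $\nu$ has a density and bounded support, and that $H(x)$ has nonempty interior for $\nu$-almost every $x$. Then, for every $\theta$,*

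$$\mathcal I(\theta)^{-1}\nabla\mathcal L_P(\theta)=-2\sigma^2\theta_P.$$

*Natural gradient descent from $(R,0)$ therefore moves along the policies $\pi^H_{cP,\sigma}$, $c\ge0$. Moreover, $(n+m)(n+m+1)/2$ independent samples of $(x,u,\|Ax+Bu\|_P^2)$ determine $\theta_P$ almost surely.*

*The proof is in Section 7.2.* This is compatible function approximation [22], which truncation leaves exact. The proposition concerns a one-step objective. The next two sections show that the resulting policies are near-optimal for the long-horizon problem (1).

## 3 Lyapunov-Stable Plants

We begin with the undiscounted problem under actuator constraints.

**Assumption 3.1.** The pair $(A,B)$ is stabilizable and $\sup_{t\ge0}\|A^t\|<\infty$. The set $\mathcal U$ has nonempty interior, $\mathcal X=\mathbb R^n$, $H(x)=\mathcal U$ and $\gamma=1$.

Such a plant may contain any number of integrators, undamped oscillators and stable modes, with arbitrary resonances among them. The policy is built from the long-run average cost of applying no input,

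$$\bar Q=\lim_{N\to\infty}\frac1N\sum_{t<N}(A^t)^\top QA^t.$$

**Theorem 3.2** (Universal Factor)**.** *Suppose that Assumptions 2.1 and 3.1 hold and that $\sum_t\sigma_t^2<\infty$. Let $\pi$ draw $u_t\sim\pi^H_{\bar Q,\sigma_t}(\cdot\mid x_t)$. Then there are $C,c>0$ such that, for every $x_0\in\mathbb R^n$,*

$$V^\pi(x_0)\le 7\,V^*(x_0)+C\,(1+\|x_0\|^2),\qquad V^*(x_0)\ge c\,\|x_0\|_{\bar Q}^3.\tag{4}$$

*The constants $C$ and $c$ depend only on $(A,B,Q,R,\mathcal U)$ and $\sum_t\sigma_t^2$.*

*The proof is in Section 7.3.* The theorem allows both projection, $\sigma_t=0$, and the schedule $\sigma_t=\sigma/(t+1)$ of [3]. The gain $K_{\bar Q}$ does not depend on $\mathcal U$.

To interpret the additive term, replace $\mathcal U$ by $\varepsilon\mathcal U$ and $\sigma_t$ by $\varepsilon\sigma_t$. Rescaling (4) gives

$$V^\pi(x_0)\le7V^*(x_0)+C(\varepsilon^2+\|x_0\|^2),\qquad V^*(x_0)\ge c\|x_0\|_{\bar Q}^3/\varepsilon.$$

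As the constraint tightens, the additive term stays of the order of the unconstrained cost. The limit superior of $V^\pi/V^*$ is at most 7 from every state whose free response does not decay.

*Remark* 3.3 (Isotropic Exploration). The proof is unchanged if the matrix $R$ in $q_{\bar Q}$ is replaced by any positive definite matrix. Taking $\beta I-B^\top\bar QB$, with $\beta>\|B^\top\bar QB\|$, gives an isotropic Gaussian centered at $-B^\top\bar QAx/\beta$. For a box and $\sigma_t=0$, this is coordinatewise clipping.

## 4 Networks of Integrators

We now take $A=I$. This is the model for battery fleets, inventory networks and kinematic robots. Here we can remove the plant-dependent term and include state constraints.

**Assumption 4.1.** We have $A=I$ and $\mathcal X=\{x:h_i(x)\ge0\text{ for all }i\}$, with concave $h_i:\mathbb R^n\to\mathbb R$. For some $\alpha\in(0,1]$,

$$H(x)=\{u\in\mathcal U:\ h_i(x+Bu)\ge(1-\alpha)h_i(x)\text{ for all }i\}.$$

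For $\alpha=1$ this only requires the next state to lie in $\mathcal X$. For $\alpha<1$ it is the usual discrete-time CBF condition. For $x\in\mathcal X$ we have $0\in H(x)$, so policy (2) is well defined and keeps the state in $\mathcal X$.

**Theorem 4.2** (Uniform Factor)**.** *Suppose that Assumptions 2.1 and 4.1 hold. Let $c_t=2t+3/(2\alpha)$, and let $\pi$ draw $u_t\sim\pi^H_{c_tQ,\sigma_t}(\cdot\mid x_t)$. Then, for every admissible trajectory $(y_t,w_t)$ with $y_0=x_0$ and every $T\ge1$,*

$$\mathbb E\sum_{t<T}\ell(x_t,u_t)\le\Big(25+\frac3\alpha\Big)\sum_{t<T}\ell(y_t,w_t)+4m\sum_{t<T}\sigma_t^2.\tag{5}$$

*Consequently, for every $\gamma\in(0,1]$ and every $x_0\in\mathcal X$,*

$$V^\pi(x_0)\le\Big(25+\frac3\alpha\Big)V^*(x_0)+4m\sum_{t\ge0}\gamma^t\sigma_t^2.\tag{6}$$

*The proof is in Section 7.4.* The factor is 28 for $\alpha=1$. The comparator need not obey the CBF rate. One policy serves all horizons and discount factors, and its gains do not depend on $\mathcal U$ or $\mathcal X$. Because $c_t$ grows linearly, Proposition 2.3 identifies the schedule as natural gradient descent with a constant step and one update per time step.

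*Remark* 4.3 (Asymmetric Limits). Suppose that the true actuator set $\mathcal U'$ is compact and convex, contains $0$, and satisfies $-\mathcal U'\subseteq\varsigma\mathcal U'$ for an integer $\varsigma\ge1$. Truncate to $\mathcal U=\mathcal U'\cap(-\mathcal U')$, so that $\mathcal U'\subseteq\varsigma\mathcal U$. Both theorems then hold against the optimum over $\mathcal U'$, with their factors multiplied by $\varsigma$. In the proofs, the comparator times $t/2$ and $\lfloor t/3\rfloor$ become $t/(2\varsigma)$ and $\lfloor t/(3\varsigma)\rfloor$.

## 5 Examples

The battery of [3] has $B=Q=1$, $R=4$, $h(x)=1-x^2$ and $\alpha=1/4$. Theorem 4.2 gives the gain $-(t+3)/(t+5)$ and the factor 37. The same gain and factor apply to any number of these batteries, coupled by any symmetric convex power limit.

The next examples show why the policies and hypotheses take the form that they do.

**Proposition 5.1** (Limits)**.**

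1. *(Linear conditional mean.) For $x_{t+1}=x_t+u_t$, $|u_t|\le1$, $Q=R=\gamma=1$ and each integer $M\ge2$, there is an initial distribution under which every safe policy with conditional mean $K_tx_t$ costs at least $M/12$ times the optimum.*
2. *(Projected LQR.) Under Assumptions 2.1 and 4.1, with $n=2$, projecting the LQR input onto $\mathcal U$ has unbounded ratio. This holds for the Euclidean norm and for the norm $\|\cdot\|_{S_P}$, where $P$ solves the undiscounted Riccati equation.*
3. *(The additive term.) For each $M\ge3$ there is an instance satisfying Assumptions 2.1 and 3.1, with $n=3$, on which every linear gain, projected in any quadratic norm, has ratio at least $M/32$ from some state.*
4. *(Lyapunov stability.) For the double integrator with $|u|\le1$, no clipped static gain satisfies the first bound in (4), with any constant in place of 7.*

*The proof is in Section 7.5.* Part 1 applies to the moment-matched class of [3], even with time-varying gains.

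## 6 Conclusion

For Lyapunov-stable plants, one truncation per step applied to a suitable linear gain matches the optimal constrained controller up to a universal factor and a lower-order term. For networks of integrators the guarantee is uniform over instances and includes state constraints.

The results have limits. We have not determined the best constants. State constraints are treated only for $A=I$, and the plant has no process noise, as in [3]. We do not claim that gradient descent on the full cost converges globally in this policy class.

## 7 Appendix

### 7.1 Algorithm

Take $P=\bar Q$ for Theorem 3.2 and $P=Q$ for Theorem 4.2, and suppose that the hypotheses of Proposition 2.3 hold.

**Algorithm 1: Model-free construction**

1. Repeat $(n+m)(n+m+1)/2$ times: draw $x\sim\nu$, draw $u$ from $\mathcal N(0,\sigma^2R^{-1})$ truncated to $H(x)$, observe the next state $x^+$, and record $\|x^+\|_P^2$.
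2. Fit a quadratic form in $(x,u)$ to these values, and read off $\theta_P$.
3. Use the parameter $(R,0)+\theta_{\bar Q}$ for Theorem 3.2, or $(R,0)+c_t\theta_Q$ for Theorem 4.2.

To evaluate $\|x^+\|_{\bar Q}^2$, apply the admissible input $0$ for $n$ further steps. The $n+1$ observed states are linearly dependent. The first dependence is a recurrence that determines the entire free response, and hence its average cost. No step violates a constraint.

### 7.2 Common Calculations and Helper Results

*Proof of Proposition 2.2.* Let $k\le m$ be the dimension of $H$. For the first bound, translate so that $q$ has minimum $0$ on $H$, attained at the origin. By convexity, $H/2\subseteq H$ and $q(2w)\ge2q(w)$. Hence

$$\int_He^{-q(u)/4\sigma^2}du=2^k\int_{H/2}e^{-q(2w)/4\sigma^2}dw\le2^k\int_He^{-q(w)/2\sigma^2}dw.$$

For the second bound, the sets $v+s(H-v)$ increase with $s\in(0,1]$. The function

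$$s\mapsto s^k\int_He^{-q(v+s(u-v))/2\sigma^2}du$$

is therefore nondecreasing. Its logarithmic derivative at $s=1$ is $k-\mathbb E\,\nabla q(u)^\top(u-v)/2\sigma^2$, which must be nonnegative. For $\sigma=0$ the claim is the first-order optimality condition. □

*Proof of Proposition 2.3.* Write $u^\top Su+2u^\top Lx=\langle\theta,\phi(x,u)\rangle$, and let $\Sigma=\mathbb E_\nu\mathrm{Cov}(\phi\mid x)$. The score is $-(\phi-\mathbb E[\phi\mid x])/2\sigma^2$, so $\mathcal I=\Sigma/4\sigma^4$. Since

$$\|Ax+Bu\|_P^2=\langle\theta_P,\phi(x,u)\rangle+\|Ax\|_P^2,$$

we have $\nabla\mathcal L_P=-\Sigma\theta_P/2\sigma^2$.

For $\theta'\ne0$, the polynomial $\langle\theta',\phi(x,\cdot)\rangle$ is nonconstant for almost every $x$. It then has positive variance on $H(x)$, so $\Sigma\succ0$. This proves the formula. The parameter $(R,0)+c\theta_P$ is that of $\pi^H_{cP,\sigma}$.

Finally, $(x,u)$ has a density. The determinant of the quadratic monomials evaluated at the samples is a nonzero polynomial, and so is almost surely nonzero. □

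The next lemma is the source of the universal factor. Its hypotheses involve only inner products, which is why the dimension plays no role.

**Lemma 7.1** (Time Dilation)**.** *Let $F_0,\dots,F_\kappa$ and $G_0,\dots,G_\kappa$ lie in a Euclidean space, with $F_0=G_0$. Put $d_k=\frac12(|F_k|^2-|F_{k+1}|^2)$ and $\lambda=1.01$. Suppose that, for some $\mu\ge0$ and all $j,k<\kappa$,*

$$|\langle F_k,F_{j+1}-F_j\rangle|\le\lambda d_k,\qquad|\langle F_k,G_{j+1}-G_j\rangle|\le\lambda d_k,\qquad\langle F_k,F_\kappa\rangle\le\mu d_k.$$

*Then $\Phi=\sum_{k<\kappa}|F_k|^2$ and $\Gamma=\sum_{k<\kappa}|G_k|^2$ satisfy $\Phi\le6.62\,\Gamma+4(1+\mu)|F_0|^2$.*

*Proof.* For real $t\in[0,\kappa)$, let $F(t)=F_{\lfloor t\rfloor}$, $G(t)=G_{\lfloor t\rfloor}$ and $d(t)=d_{\lfloor t\rfloor}$. Set all three to zero for $t\ge\kappa$. The hypotheses give $d\ge0$, and summation by parts gives

$$\int_0^\infty d(t)\,dt\le\tfrac12|F_0|^2,\qquad\int_0^\infty t\,d(t)\,dt\le\sum_{k<\kappa}(k+1)d_k\le\tfrac12\Phi.\tag{7}$$

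Let $r=3/5$. Since $F(0)=G(0)$,

$$\begin{aligned}|F(rt)|^2={}&\langle F(rt),F(rt)-F(t)\rangle+\langle F(t),F(rt)-F(0)\rangle\\&+\langle F(t),G(0)-G(t/2)\rangle+\langle F(t),G(t/2)\rangle.\end{aligned}$$

The first difference consists of at most $(1-r)t+1$ increments of $F$, plus $F_\kappa$ when $rt<\kappa\le t$. The last three terms vanish unless $t<\kappa$. In that case the second and third differences consist of at most $rt$ and $t/2$ increments. Therefore

$$|F(rt)|^2\le\big(\lambda(1-r)t+\lambda+\mu\big)d(rt)+\lambda(r+\tfrac12)\,t\,d(t)+|F(t)|\,|G(t/2)|.$$

Integrating over $t$, and using (7) and Cauchy–Schwarz, we obtain

$$\tfrac53\Phi\le\lambda\big(\tfrac59+\tfrac{11}{20}\big)\Phi+\tfrac56(\lambda+\mu)|F_0|^2+\sqrt{2\Phi\Gamma}.$$

We have $\frac53-\lambda(\frac59+\frac{11}{20})>0.55$ and $\sqrt{2\Phi\Gamma}\le0.275\,\Phi+\Gamma/0.55$. Rearranging proves the claim. □

### 7.3 Lyapunov-Stable Plants

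*Proof of Theorem 3.2.* Constants $C,c$ may change from line to line. They never depend on $x_0$ or on the sample path. Fix any admissible trajectory $(y_t,w_t)$ with $y_0=x_0$.

**Step 1: Averaging.** Decompose $\mathbb R^n=E^c\oplus E^s$ into the spectral subspaces of $A$ for eigenvalues on and inside the unit circle. Because $A$ is power bounded, the closure $\mathbb G$ of its powers on $E^c$ is a compact group. Every weak limit of the empirical measures of these powers is invariant under $\mathbb G$, so the measures converge to Haar measure.

It follows that $\bar Q$ exists, and that $\|x\|_{\bar Q}^2=\int_{\mathbb G}\|g\xi\|_Q^2\,dg$, where $\xi$ is the $E^c$ component of $x$. Equip $E^c$ with this norm, written $|\cdot|$. Then $A$ is an isometry of $E^c$, and $\xi_{t+1}=A\xi_t+B_cu_t$ with $(A,B_c)$ controllable. Let $B_c^*$ be the adjoint of $B_c$. Since $A^*=A^{-1}$, the pair $(A,B_c^*A)$ is observable.

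Along any admissible trajectory, $|\xi_t|$ changes by at most $C$ per step, and $\ell(x,u)\ge c|\xi|^2$. This gives the second bound in (4).

Define

$$\rho_{\mathcal U}(b)=\max_{v\in\mathcal U}b^\top v,\qquad\rho(p)=\int_{\mathbb G}\rho_{\mathcal U}(B_c^*gp)\,dg.$$

The function $\rho$ is $A$-invariant. By observability, and since $0$ is interior to $\mathcal U$, we have $\rho(p)\ge c|p|$. The time averages are equicontinuous on the unit sphere, so they converge uniformly there. With $\epsilon=1/400$, we may thus fix $W$ such that, for all nonzero $p\in E^c$,

$$\frac{\sum_{i=1}^W\rho_{\mathcal U}(B_c^*A^ip)}{W\rho(p)}\in[1-\epsilon,1+\epsilon],\qquad\frac{\sum_{i<W}\|A^ip\|_Q^2}{W|p|^2}\in[1-\epsilon,1+\epsilon].\tag{8}$$

**Step 2: A pathwise inequality.** Let $\zeta_t=q_{\bar Q}(x_t,u_t)-\min_{\mathcal U}q_{\bar Q}(x_t,\cdot)$ and $Z=\sum_t\zeta_t$. By (3), $(\mathbb E\zeta_t^3)^{1/3}\le C\sigma_t^2$. Minkowski's inequality gives $\mathbb E(1+Z)^3\le C$.

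We now argue along a fixed sample path with $Z<\infty$. For all $v\in\mathcal U$,

$$\|u_t\|_R^2+|\xi_{t+1}|^2\le\|v\|_R^2+|A\xi_t+B_cv|^2+\zeta_t.\tag{9}$$

Taking $v=0$ gives $\sum_t\|u_t\|_R^2\le|\xi_0|^2+Z$. The stable component $x_t^s$ is the state of an exponentially stable system driven by $u$. Hence

$$\sum_t\big(\|u_t\|^2+\|x_t^s\|^2\big)\le C(\|x_0\|^2+Z).\tag{10}$$

**Step 3: Large states.** Let $F_k=A^{-kW}\xi_{kW}$, and define $G_k$ in the same way from $y$. Then

$$F_{j+1}-F_j=\sum_{i=1}^WA^{-jW-i}B_cu_{jW+i-1}.$$

By (8) and the symmetry of $\mathcal U$, for all $p\in E^c$ and all $j$,

$$|\langle p,F_{j+1}-F_j\rangle|\le(1+\epsilon)W\rho(p),\tag{11}$$

and the same bound holds for $G$.

In (9), choose $v$ to minimize $(B_c^*A\xi_t)^\top v$. This gives

$$|\xi_t|^2-|\xi_{t+1}|^2\ge2\rho_{\mathcal U}(B_c^*A\xi_t)-C-\zeta_t.$$

For $0\le i<W$ we have $|\xi_{kW+i}-A^i\xi_{kW}|\le C$. Summing over a block and using (8),

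$$d_k:=\tfrac12(|F_k|^2-|F_{k+1}|^2)\ge(1-\epsilon)W\rho(F_k)-C(1+Z).$$

Let $\kappa$ be the first index with $|F_\kappa|\le M(1+Z)$. If the constant $M\ge1$ is large enough, then for all $k<\kappa$,

$$d_k\ge(1-2\epsilon)W\rho(F_k)\ge c|F_k|\ge1.\tag{12}$$

In particular, $T:=\kappa W\le C\|x_0\|^2$. Since $(1+\epsilon)/(1-2\epsilon)<1.01$, bounds (11) and (12) verify the hypotheses of Lemma 7.1 with $\mu=C(1+Z)$. Thus

$$\Phi\le6.62\,\Gamma+C(1+Z)\|x_0\|^2.$$

We next return to the weight $Q$. For $t=kW+i$ with $0\le i<W$, we have $x_t=A^i\xi_{kW}+A^tx_0^s+e_t$, where $\|e_t\|\le C$. Over $t<T$, the last two terms have total squared norm at most $C(\|x_0\|^2+T)\le C\|x_0\|^2$. The same holds for $y$. By (8) and Young's inequality,

$$\sum_{t<T}\|x_t\|_Q^2\le1.02\,W\Phi+C\|x_0\|^2,\qquad W\Gamma\le1.02\sum_{t<T}\|y_t\|_Q^2+C\|x_0\|^2.$$

Since $1.02^2\times6.62<7$,

$$\sum_{t<T}\|x_t\|_Q^2\le7\sum_{t\ge0}\|y_t\|_Q^2+C(1+Z)\|x_0\|^2.\tag{13}$$

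**Step 4: Small states.** Let $\Lambda=2M(1+Z)$. For $t\ge T$, (9) with $v=0$ gives $|\xi_t|^2\le|\xi_T|^2+Z\le\Lambda^2$.

Put $b_t=B_c^*A\xi_t$ and $v=-\eta b_t/\Lambda$. For a sufficiently small constant $\eta>0$, we have $v\in\mathcal U$ and $\|v\|_R^2+|B_cv|^2\le\eta\|b_t\|^2/\Lambda$. Summing (9) with this choice gives

$$\sum_{t\ge T}\Big(\|u_t\|_R^2+\frac\eta\Lambda\|b_t\|^2\Big)\le\Lambda^2.$$

By observability, $|\xi_t|^2\le C\sum_{i<n}(\|b_{t+i}\|^2+\|u_{t+i}\|^2)$. Therefore

$$\sum_{t\ge T}|\xi_t|^2\le C(1+Z)^3.\tag{14}$$

Combining (10), (13) and (14),

$$\sum_t\ell(x_t,u_t)\le7\sum_t\ell(y_t,w_t)+C(1+Z)\|x_0\|^2+C(1+Z)^3.$$

Taking expectations, and then the infimum over $(y,w)$, proves (4). □

### 7.4 Networks of Integrators

We use Hardy's inequality: for $a_r\ge0$,

$$\sum_{s=1}^N\Big(\frac1s\sum_{r<s}a_r\Big)^2\le4\sum_{r<N}a_r^2.$$

*Proof of Theorem 4.2.* Let $s_t=\lfloor t/3\rfloor$ and $\tau_t=4t/3+1/\alpha$, so that $c_t=\frac32\tau_t$.

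**A safe test input.** Define

$$v_t=\frac1{\tau_t}\Big(\sum_{r<s_t}w_r-\sum_{r<t}u_r\Big).$$

This input undoes the policy's own past and replays the comparator's past, both at a reduced rate. Since $s_t+t\le\tau_t$, Assumption 2.1 gives $v_t\in\mathcal U$. Moreover,

$$x_t+Bv_t=(1-1/\tau_t)\,x_t+y_{s_t}/\tau_t.\tag{15}$$

Concavity, $y_{s_t}\in\mathcal X$ and $1/\tau_t\le\alpha$ give $h_i(x_t+Bv_t)\ge(1-\alpha)h_i(x_t)$. Hence $v_t\in H(x_t)$.

The input $v_t$ is determined before $u_t$ is drawn, so (3) applies conditionally on the past. Summing over $t<T$ gives

$$\mathbb E[I_x+I_u]\le2m\sum_{t<T}\sigma_t^2,\tag{16}$$

where

$$I_x=3\sum_{t<T}\tau_t\langle x_{t+1},B(u_t-v_t)\rangle_Q,\qquad I_u=2\sum_{t<T}\langle u_t,u_t-v_t\rangle_R.$$

Write

$$J_x=\sum_{t=1}^T\|x_t\|_Q^2,\quad J_u=\sum_{t<T}\|u_t\|_R^2,\quad J_y=\sum_{t<T}\|y_t\|_Q^2,\quad J_w=\sum_{t<T}\|w_t\|_R^2.$$

**Analysis of $I_x$.** By (15) and $\tau_t\ge1$, the $t$-th term of $I_x$ is

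$$\begin{aligned}&3\tau_t\|x_{t+1}\|_Q^2-3(\tau_t-1)\langle x_{t+1},x_t\rangle_Q-3\langle x_{t+1},y_{s_t}\rangle_Q\\&\qquad\ge\tfrac32(\tau_t+1)\|x_{t+1}\|_Q^2-\tfrac32(\tau_t-1)\|x_t\|_Q^2-3\langle x_{t+1},y_{s_t}\rangle_Q.\end{aligned}$$

After summation, the coefficient of $\|x_t\|_Q^2$ is $\frac32(\tau_{t-1}-\tau_t+2)=1$ for $1\le t<T$. It is at least $1$ for $t=T$. Each value of $s_t$ occurs at most three times. By Cauchy–Schwarz,

$$I_x\ge J_x-\tfrac32(1/\alpha-1)\|x_0\|_Q^2-\sqrt{27J_xJ_y}.\tag{17}$$

**Analysis of $I_u$.** Let $a_t=\sum_{r<t}u_r$ and $\bar w_s=\frac1s\sum_{r<s}w_r$, with $\bar w_0=0$. Then

$$I_u=2J_u+\sum_{t<T}\frac{\|a_{t+1}\|_R^2-\|a_t\|_R^2-\|u_t\|_R^2}{\tau_t}-2\sum_{t<T}\frac{s_t}{\tau_t}\langle u_t,\bar w_{s_t}\rangle_R.$$

The terms in $a$ have nonnegative sum, because $a_0=0$ and $1/\tau_t$ decreases. We also have $\tau_t\ge1$ and $s_t/\tau_t\le1/4$. Hardy's inequality gives $\sum_{t<T}\|\bar w_{s_t}\|_R^2\le12J_w$. Hence

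$$I_u\ge J_u-\sqrt{3J_uJ_w}.\tag{18}$$

**Conclusion.** The two square roots in (17) and (18) sum to at most $\frac12(J_x+J_u)+\frac{27}2(J_y+J_w)$. Substituting in (16),

$$\mathbb E[J_x+J_u]\le27(J_y+J_w)+3(1/\alpha-1)\|x_0\|_Q^2+4m\sum_{t<T}\sigma_t^2.$$

Adding $\|x_0\|_Q^2$ to both sides and using $\|x_0\|_Q^2\le J_y$ proves (5).

For $\gamma<1$, multiply (5) by $(1-\gamma)\gamma^{T-1}$ and sum over $T\ge1$. For $\gamma=1$, let $T\to\infty$. Taking the infimum over admissible trajectories gives (6). □

### 7.5 Limits

*Proof of Proposition 5.1.*

**Part 1.** Let $x_0=M$ with probability $M^{-3}$, and $x_0=1$ otherwise. Applying $u=-1$ until the state vanishes shows that $\mathbb EV^*(x_0)\le4$.

A policy with conditional mean $K_tx_t$ has $\mathbb E[x_t\mid x_0]=\phi_tx_0$ for deterministic $\phi_t$ with $\phi_0=1$. Safety from $x_0=M$ forces $|\phi_{t+1}-\phi_t|\le1/M$. By Jensen's inequality, the cost from either initial state is at least $\sum_{t<M}(1-t/M)^2\ge M/3$.

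**Part 2.** Take $A=B=Q=I_2$, $\mathcal X=\mathbb R^2$, $P=\mathrm{diag}(2,2M^2)$ and $R=P^2-P$, with $M\ge1$. Then $P$ solves the Riccati equation, $S_P=P^2$ and $K_P=-P^{-1}$. Let $\mathcal U$ be the segment $[-d,d]$.

For the norm $\|\cdot\|_{S_P}$, take $d=(M,1)$ and $x_0=(M,-1)$. For the Euclidean norm, take $d=(1,M)$ and $x_0=(-1,M)$. In each case $K_Px_0$ is orthogonal to $d$ in the relevant inner product. The projected input is therefore always zero, and each step costs $M^2+1$.

Applying $-d$ once reduces all later stage costs to $4$. The limit inferior of the ratio as $\gamma\uparrow1$ is thus at least $(M^2+1)/4$.

**Part 3.** Consider the nilpotent plant

$$a^+=0,\qquad b^+=a+u^{(1)},\qquad z^+=b+u^{(2)},$$

with $\mathcal U=[-3,3]\times[-1,1]$, $Q=\mathrm{diag}(1,1,M^2)$ and $R=\mathrm{diag}(M,1)$. From $e=(1,0,0)$, the inputs $(0,0)$ and $(0,-1)$ reach the origin at cost $3$. From $3e$, the inputs $(-2,0)$ and $(0,-1)$ reach it at cost $4M+11\le8M$.

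If a projected gain $K$ costs at least $M/4$ from $e$, we are done. Otherwise its first input satisfies $|u_0^{(1)}|<1/2$ and $|u_0^{(2)}|<1/3$. This point is interior to $\mathcal U$, so $u_0=Ke$, and also $3Ke\in\mathcal U$. From $3e$ the first input is therefore $3u_0$. Hence $b_1>3/2$ and $z_2>1/2$, and the cost exceeds $M^2/4$.

**Part 4.** Let $p^+=p+w$ and $w^+=w+u$, with $\gamma=1$, and start at $(p,w)=(N^2,0)$. Applying $-1$ for $N$ steps and then $+1$ for $N$ steps reaches the origin. Hence $V^*=O(N^5)$. It suffices to show that clipping $-k_1p-k_2w$ costs $\Omega(N^6)$.

If $k_1=0$, the state never moves. If $k_1<0$ and $N$ is large, then $u=1$ at all times. In both cases the cost is infinite.

Let $k_1>0$, and fix $C_0$ such that $|p|\ge C_0(1+|w|)$ implies $u=-\mathrm{sign}\,p$. Consider a state with $p=l$ large and $|w|\le1$. Its trajectory passes through three phases.

- The input is $-1$ for $\sqrt{2l}+O(1)$ steps, until $p<C_0(1+|w|)$. At that time $|p|=O(\sqrt l)$ and $w=-\sqrt{2l}+O(1)$.
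- Whatever the inputs, $O(1)$ further steps bring $p$ below $-C_0(1+|w|)$, and both estimates remain valid.
- The input is then $+1$ until $|w|\le1$, at which time $p=-l+O(\sqrt l)$.

Each such swing costs $\Omega(l^{5/2})$ and lowers $\sqrt l$ by at most a constant. By symmetry the argument repeats. There are thus $\Omega(N)$ swings with $l\ge N^2/2$, and the total cost is $\Omega(N^6)$. □
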